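\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\eps}{\epsilon}
\newcommand{\beps}{\boldsymbol\epsilon}
\newcommand{\eapp}{\epsilon_{\mathrm{approx}}}

\title{Competing with Every Action Grouping at Once:\\
The Optimal Trade-off between Loss, Samples and Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grouping actions makes reinforcement learning cheaper, but a good grouping is rarely known in advance. Li, Ju and Shroff bounded the loss of one fixed grouping and posed the problem of choosing among many. We determine how many samples from a generative model are needed to compete with an arbitrary family of groupings, each with its own error tolerance. Up to logarithmic factors and a constant rescaling of the tolerances, the answer is the value of an explicit linear program. The logarithms involve neither the number of actions nor the number of groupings, and actions in a group need not be similar. This follows from a stronger fact: \emph{all the worst-case guarantees that any adaptive learner offers against groupings are matched by one fixed algorithm, which draws actions from a suitable distribution and never selects a grouping}. In the accuracy range of the original analysis, the running time is optimal as well. For example, competing with all partitions into $G$ equal groups costs no more, up to logarithms, than competing with one of them. In contrast, selecting a good partition takes a number of samples linear in the number of actions, even for $G=2$.
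\end{abstract}

\section{Introduction}

In scheduling, recommendation and multi-agent control, the number of actions is often far larger than the number of samples that a learner can collect~\cite{dulac}. Without further information, learning an $\eps$-optimal policy of a Markov decision process (MDP) with $S$ states, $A$ actions and effective horizon $H$ takes $\tilde\Theta(SAH^3/\eps^2)$ samples~\cite{azar,agarwal,liwei}.

Action grouping is a natural remedy. Li, Ju and Shroff~\cite{source} showed that a partition $g$ of the actions into $|g|$ groups replaces $A$ by $|g|$, at the price of an approximation error. Fine groupings have small approximation error and large estimation error, so they proposed to optimize $g$ over an arbitrary feasible family $\cD$.

The approximation error depends on the unknown MDP, and so this optimization has a sample cost of its own. The selection guarantee of~\cite[Proposition 1]{source} contains terms proportional to the largest within-group differences, and these do not vanish as the sample grows. Trying every candidate replaces $|g|$ by $\sum_{g\in\cD}|g|$. Even a union bound over the candidates costs $\log|\cD|$, which is linear in $A$ for natural families. This leaves a basic question: \emph{which combinations of loss, samples and computation can any algorithm achieve when the right grouping is unknown?}

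We answer this question for every family $\cD$. Our contributions are the following.
\begin{itemize}
\item We give an algorithm whose only structural input is a measure $w$ on the actions. With about $S\,w(\cA)$ samples it competes with every policy at once, and its error against each is an explicit functional of $w$ (Theorem~\ref{thm:upper}).
\item We prove a converse for all learners. From any adaptive learner we extract one measure $w$ with which our algorithm reproduces all of that learner's guarantees against groupings (Theorem~\ref{thm:lower}).
\item We deduce that a linear program gives the optimal trade-off, including its dependence on the horizon (Theorem~\ref{thm:lp}). We also show that methods which first select a grouping can be worse than optimal by an unbounded factor (Proposition~\ref{prop:select}).
\end{itemize}

\section{Related Work}

\paragraph{Abstractions and Action Subsets}
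The closest work is~\cite{source}. Selection among nested state abstractions is studied in~\cite{jiang}. Planning over sampled actions is common in practice~\cite{hubert}, and~\cite{zhou} builds a representative action set by solving environments drawn from a given distribution. These works do not determine the cost of competing with a general family of groupings.

\paragraph{Bandits with Many Arms}
Sampling many arms coarsely and few arms accurately is the bracketing idea of~\cite{hyperband,katz,zhao}; see also~\cite{deheide}. Competing with all distributions of bounded density appears in~\cite{zhu}. The fractional transversal number in Section~\ref{sec:tradeoff} is an instance of the inverse maximin volume of~\cite{hanneke} and of the fractional covering number of~\cite{chen}. For general bandit classes that quantity determines the sample complexity only up to an exponential gap~\cite{hanneke}. For groupings we obtain matching bounds, in MDPs. Without a similarity assumption the right quantity is a different one, which depends on the horizon.

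\paragraph{Learning with a Generative Model}
Tabular rates are established in~\cite{azar,agarwal,liwei,zurek}. Agnostic learning of a deterministic policy class $\Pi$ is governed by its spanning capacity, up to factors of the horizon and $\log|\Pi|$~\cite{jia}; see~\cite{liliang} for online access. Our comparators are stochastic, and we lose neither factor. Our first planner uses pessimism with a leave-one-out analysis, following~\cite{agarwal,lishi}. Our second adapts the monotone, truncated variance reduction of~\cite{sidford,jin}. The new ingredients are the rounding of arbitrary policies onto sampled actions, its variance accounting, and the construction in the converse.

\section{System Model}

\subsection{MDP Preliminaries}
Let $\cM=(\cS,\cA,\mathbb P,R,\gamma)$ be a discounted MDP with $S$ states, $A$ actions and deterministic rewards in $[0,1]$. Put $H=1/(1-\gamma)$ and assume $H\ge2$. Policies are stationary and may be randomized. We write $V^\pi$ for the value of $\pi$ and $V^*$ for the optimal value. Inequalities between vectors hold at every state.

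\subsection{Action Grouping}
A grouping $g$ partitions $\cA$ into $|g|\ge2$ nonempty groups $\cA_h$. A higher-level policy chooses a group at each state, and a lower-level policy $\nu_{g,h}$ draws an action from it. We take
\[
\nu_{g,h}(a)=\mu(a)\,\mathbf 1\{a\in\cA_h\}/\mu(\cA_h)
\]
for fixed positive weights $\mu$. Constant weights give the uniform lower-level policy suggested in~\cite{source}. Let $V_g^*$ be the optimal value among these two-level policies. It is attained by a deterministic choice of groups.

The approximation error of~\cite{source} is $\eapp(g)=2(\gamma\beta_PH^2+\beta_RH)$, where
\[
\beta_P=1-\min_{s,h}\sum_{s'}\min_{a\in\cA_h}\mathbb P(s'|s,a),\qquad
\beta_R=\max_{s,h}\max_{a,a'\in\cA_h}\big(R(s,a)-R(s,a')\big).
\]
We do not assume that it is small or known.

\subsection{Learning with a Generative Model}
A query $(s,a)$ returns $R(s,a)$ and a fresh draw from $\mathbb P(\cdot|s,a)$. A \emph{learner with budget $K\ge1$} makes at most $K$ queries, possibly adaptively and at random, and outputs a policy $\hat\pi$. Fix $\cS,\cA,\gamma$ and $\mu$. We say that the learner is
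\begin{itemize}
\item \emph{$\eps$-competitive with $g$} if $\Pr(V^{\hat\pi}\ge V_g^*-\eps)\ge3/4$ in every MDP;
\item \emph{$\eps$-accurate on $g$} if $\Pr(V^{\hat\pi}\ge V^*-\eps)\ge3/4$ in every MDP with $\eapp(g)=0$.
\end{itemize}
The first property implies the second, since $V_g^*=V^*$ when $\eapp(g)=0$.

An \emph{allocation} is a function $w:\cA\to[0,\infty)$. We write $w(B)=\sum_{a\in B}w(a)$ and $|w|=w(\cA)$. One may think of $w(B)$ as the number of samples per state devoted to $B$, although individual entries may be far below one.

Algorithm~\ref{alg:main} draws \emph{candidates} from $w/|w|$ at several levels. Candidate $i$ consists of a state, an action $a_i$ and a sample size $n_i$. Repeated draws count as different candidates. From its observed next states $s'_1,\dots,s'_{n_i}$ we form the lower confidence bound
\begin{equation}\label{eq:lcb}
\Phi_i(V)=\max_{\eta}\Big\{-\frac1\eta\log\Big(\frac1{n_i}\sum_{k=1}^{n_i}e^{-\eta V(s'_k)}\Big)-\frac{20\iota}{\eta n_i}\Big\},
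\end{equation}
where $\eta$ ranges over $\{1/H,\,1/(2H),\,1/(4H),\dots,1/(n_iH)\}$. The pessimistic Bellman operator is
\begin{equation}\label{eq:op}
\hat\cT V(s)=\max\Big\{0,\ \max_{i\text{ at }s}\big[R(s,a_i)+\gamma\Phi_i(V)\big]\Big\}.
\end{equation}

\begin{algorithm}[ht]
\caption{Multi-level action sampling}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} allocation $w$ with $W=|w|\ge1$, and $\delta\in(0,1)$.
\State Set $J=\lfloor\log_2W\rfloor+1$ and $\iota=\lceil c_0\log(SHW/\delta)\rceil$, for a large absolute constant $c_0$.
\State Let $\kappa$ be the least power of two with $\kappa\ge(5000J)^2\iota$, and let $n_*=\kappa2^{J-1}$.
\For{$s\in\cS$ and $j=0,\dots,J-1$}
\State Draw $\lceil\iota W2^{-j}\rceil$ level-$j$ candidates independently from $w/W$, each with sample size $\kappa2^j$.
\EndFor
\State Query each candidate $i$ a total of $n_i$ times.\label{line:plan1}
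\State Apply $\hat\cT$ to the zero vector $\lceil H\log n_*\rceil$ times, obtaining $V^{\rm out}$.
\State \textbf{Output:} at each state, the action of a candidate maximizing $R(s,a_i)+\gamma\Phi_i(V^{\rm out})$.\label{line:plan2}
\end{algorithmic}
\end{algorithm}

A query, an elementary operation on real numbers and a draw from $w/|w|$ each take unit time. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(SH|w|/\delta)$ for the allocation in question. They never hide $\log A$ or $\log|\cD|$.

\section{Main Results on Performance Evaluation}

For a distribution $\nu$ on $\cA$, define its \emph{coverage error}
\begin{equation}\label{eq:E}
\cE_w(\nu)=\max_{B\subseteq\cA}\frac{\phi(\nu(B))}{\sqrt{1+w(B)}},\qquad
\phi(p)=\min\big\{H^2p,\ H^{3/2}\sqrt p\big\}.
\end{equation}
Put $\cE_w(\pi)=\max_s\cE_w(\pi(\cdot|s))$ and $\cE_w(g)=\max_h\cE_w(\nu_{g,h})$.

\begin{theorem}[Achievability]\label{thm:upper}
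Algorithm~\ref{alg:main} makes $\tilde O(S|w|)$ queries and runs in time $\tilde O(HS|w|)$. In every MDP, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
V^{\hat\pi}\ge V^\pi-6\,\cE_w(\pi)\qquad\text{simultaneously for all policies }\pi .
\end{equation}
In particular, $V^{\hat\pi}\ge V_g^*-6\,\cE_w(g)$ for all groupings $g$.

If lines~\ref{line:plan1}--\ref{line:plan2} are replaced by Algorithm~\ref{alg:fast}, then queries and time are both $\tilde O(S|w|)$, and \eqref{eq:main} holds with the same probability for all $\pi$ with $\cE_w(\pi)\le\sqrt H$.
\end{theorem}

\begin{theorem}[Converse]\label{thm:lower}
Let $S\ge3$. For every learner with budget $K$ there is an allocation $w$ with
\[
|w|\le C\,(K/S)\log^2(2K),
\]
where $C$ is an absolute constant, such that the following hold for every grouping $g$ and every $\eps>0$.
\begin{enumerate}
\item[(a)] If the learner is $\eps$-competitive with $g$, then $\min\{H,\cE_w(g)\}\le3600\,\eps$.
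\item[(b)] If it is $\eps$-accurate on $g$ and $\eps\le H/2000$, then $w(\cA_h)\ge10^{-5}H^3/\eps^2$ for every group $\cA_h$ of $g$.
\end{enumerate}
\end{theorem}

The two branches of $\phi$ have a simple meaning. A set of probability $p$ is used about $Hp$ times within the horizon. If $Hp\le1$, each use may decide the whole return, and $n$ samples leave an error of order $Hp\cdot H/\sqrt n$. If $Hp>1$, the uses share a total variance of order $H^2$, and the error is of order $\sqrt{Hp}\cdot H/\sqrt n$.

Since $\phi(p)^2\le H^3p$, we have the useful implication
\begin{equation}\label{eq:dom}
w\ge\lambda\nu\quad\Longrightarrow\quad\cE_w(\nu)\le\sqrt{H^3/\lambda}.
\end{equation}
It gives a bound on the loss relative to the optimal policy.

\begin{corollary}\label{cor:oracle}
On the event \eqref{eq:main}, with the minimum taken over all groupings,
\[
\|V^*-V^{\hat\pi}\|_\infty\le\min_g\Bigg\{\underbrace{\tfrac12\eapp(g)}_{\text{approximation error}}+\underbrace{6\sqrt{\frac{H^3}{\min_hw(\cA_h)}}}_{\text{estimation error}}\Bigg\}.
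\]
\end{corollary}

\textbf{Comparison with Li, Ju and Shroff.}
For one grouping fixed in advance, \cite[Theorem 1]{source} gives loss $\eapp(g)+\tilde O(\sqrt{S|g|H^3/K})$. Take $w$ uniform, with $|w|=\tilde\Theta(K/S)$. Corollary~\ref{cor:oracle} then gives the \emph{minimum} of this bound over all partitions into equal groups, with any number of groups, from the same $K$ samples. The algorithm is told none of the partitions and estimates none of their approximation errors.

\textbf{Every learner can be replaced by an allocation.}
Given a learner, run Algorithm~\ref{alg:main} with the allocation of Theorem~\ref{thm:lower}, enlarged to mass one if necessary. No loss exceeds $H$, so the result is $O(\eps)$-competitive with every $g$ with which the learner was $\eps$-competitive. The budget grows only by logarithmic factors. For these worst-case guarantees, testing groupings, refining them and sharing information across states gain essentially nothing over sampling actions from a fixed distribution.

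\section{Performance-Complexity Trade-off}\label{sec:tradeoff}

Let $\cD$ be any nonempty family of groupings, with positive tolerances $\beps=(\eps_g)_{g\in\cD}$. Let $K^*(\beps)$ be the least budget of a learner that is $\eps_g$-competitive with every $g\in\cD$. Let $K_0^*(\beps)$ be the least budget that guarantees
\[
\|V^*-V^{\hat\pi}\|_\infty\le\min_{g\in\cD}\{\eapp(g)+\eps_g\}
\]
with probability at least $3/4$ in every MDP. The first goal is to match the actual value of the best grouping. The second is to match the best bound of the form optimized in~\cite{source}. Consider the linear programs
\begin{align}
\Lambda(\beps)&=\min\Big\{|w|:\ 1+w(B)\ge\frac{\phi(\nu_{g,h}(B))^2}{\eps_g^2}\ \text{ for all }g\in\cD,\ h,\ B\subseteq\cA_h\Big\},\tag{P1}\label{P1}\\
\Lambda_0(\beps)&=\min\Big\{|w|:\ w(\cA_h)\ge\frac{H^3}{\eps_g^2}\ \text{ for all }g\in\cD,\ h\Big\}.\tag{P2}\label{P2}
\end{align}

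\begin{theorem}\label{thm:lp}
If $S\ge3$ and $\eps_g\le H/4000$ for all $g\in\cD$, then
\[
\tilde\Omega\big(S\Lambda(3600\beps)\big)\le K^*(\beps)\le\tilde O\big(S\Lambda(\beps/6)\big),
\qquad K_0^*(\beps)=\tilde\Theta\big(S\Lambda_0(\beps)\big).
\]
If also $\eps_g\le\sqrt H$ for all $g$, the same bounds hold for the optimal running time, given a sampler for the optimal allocation.
\end{theorem}

The sample-size condition of~\cite[Theorem 1]{source} forces its sampling error below $\sqrt H$. Thus, throughout that range, samples and computation can be minimized together.

With a common tolerance $\eps$ we have $\Lambda_0=\tau^*(\cD)H^3/\eps^2$. Here $\tau^*(\cD)$ is the \emph{fractional transversal number} of the groups: the least mass of a measure that gives mass at least one to every group of every candidate. It plays the role of $|g|$ when the grouping is unknown. In this special case the upper bound could also be obtained by sampling a transversal, as in~\cite{hanneke}, and running a tabular method.

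\subsection{Choosing the Allocation}
Neither program involves the MDP, so solving it takes no samples and is done once per family and choice of tolerances. Suppose $\cD$ is listed explicitly and $\mu$ is constant. A violated constraint of \eqref{P1} is then found by sorting $w$ within each group and checking partial sums. Both programs are therefore solvable in time polynomial in $A$ and the size of the list.

For structured families the optimum is often explicit. Let $\cD$ consist of all partitions into $G$ equal groups, with $\mu$ constant. By \eqref{eq:dom}, the uniform allocation of mass $GH^3/\eps^2$ is feasible for both programs. A single such partition already requires this mass up to a constant. Hence $K^*$ and $K_0^*$ are both $\tilde\Theta(SGH^3/\eps^2)$, whatever $A$ is. Appendix~\ref{app:examples} gives two further examples.

\subsection{The Cost of Selecting a Grouping}
Algorithm~\ref{alg:main} does not output a grouping. This is unavoidable.

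\begin{proposition}\label{prop:select}
Let $A$ be even, let $\mu$ be constant, and let $\cD$ consist of all partitions into two equal groups. Suppose a learner always outputs a two-level policy of some grouping in $\cD$, and is $H/8$-accurate on every $g\in\cD$. Then its budget exceeds $A/40$.
\end{proposition}

For the same family and accuracy, Algorithm~\ref{alg:main} uses $\tilde O(SH)$ queries.

\section{Proof Sketch and Tightness Analysis}

\paragraph{Proof Sketch}
Consider the best policy among those with coverage error at most $\eps$, and rank the actions at each state by its $Q$-function. With high probability, some level-$j$ candidate lies among the top actions of $w$-mass $2^j$. We move the policy's probability upwards in the ranking onto these $J$ candidates. This loses almost no value, and the definition of $\cE_w$ ensures that coarsely sampled candidates receive little probability. One ranking per state and accuracy serves all comparators, which is why no union bound over groupings appears. Pessimistic planning then competes with the rounded policy, and a total variance bound gives the sharp power of $H$.

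\paragraph{Tightness Analysis}
The usual lower bound perturbs one reference MDP and counts queries. That proves part (b) of Theorem~\ref{thm:lower}. For a subset of probability $p\ge1/H$ within a group, however, it forces only about $H^3p^2/\eps^2$ queries, whereas \eqref{P1} demands $H^3p/\eps^2$.

To gain the missing factor, the variance must be concentrated on the actions that the learner has neglected. But the learner reacts when the variances change, and what counts as neglected differs between groups. We therefore run the learner on a sequence of reference MDPs, each built from its behavior on the earlier ones. Each round doubles the variance and halves the neglected part of every group. A random coloring of the scales of the current allocation makes one sequence work for all groups and all tolerances together.

\section{Conclusion and Discussion}
The cost of not knowing the right action grouping is the value of a covering program. It depends on how the candidate groups overlap, and it can be small for exponentially large families. An optimal learner needs only a distribution over actions.

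The results have three limitations. The converse concerns worst-case guarantees, so adaptivity may still help on particular MDPs. Theorem~\ref{thm:upper} allows arbitrary lower-level policies, but our proof of Theorem~\ref{thm:lower}(a) needs them to come from common weights $\mu$. Finally, for tolerances above $\sqrt H$ our time bound exceeds the sample bound by a factor of $H$.

\appendix

\section{Additional Notation}

Let $\cT^\pi$ be the Bellman operator of $\pi$. For a candidate $i$ at state $s$, let $P_iV$ and $\sigma_i(V)$ be the mean and standard deviation of $V(s')$ under $\mathbb P(\cdot|s,a_i)$. Define
\[
\pen_i(V)=\sigma_i(V)\sqrt{\iota/n_i}+H\iota/n_i,\qquad\zeta=1/5000 .
\]
A level-$j$ candidate satisfies $\sqrt{\iota/n_i}\le\zeta2^{-j/2}/J$.

We use three standard inequalities. Each fails with probability at most $2e^{-\iota}$.
\begin{itemize}
\item \emph{Bernstein.} The mean $\bar Y$ of $n$ independent copies of $Y$, where $|Y-\E Y|\le b$, satisfies $|\bar Y-\E Y|\le\sqrt{2\iota\Var(Y)/n}+2b\iota/(3n)$.
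\item \emph{Azuma--Hoeffding.} A sum of at most $n$ adapted terms in $[0,b]$ is within $b\sqrt{n\iota/2}$ of the sum of their conditional means.
\item \emph{Sample deviation}~\cite[Theorem 10]{maurer}. For $n\ge2$ independent copies of a variable in $[0,H]$ with variance $\sigma^2$, the unbiased sample variance $\hat\sigma^2$ satisfies $|\hat\sigma-\sigma|\le H\sqrt{2\iota/(n-1)}$.
\end{itemize}
The number of events in each union bound below is at most a fixed polynomial in $S,H,W,\iota$. For $c_0$ large enough, each union therefore has probability at most $\delta/2$.

\section{Examples}\label{app:examples}
In both examples $\mu$ is constant and all tolerances equal $\eps$.

\subsection{Wireless Access with Unknown Interference}
We vary the wireless example of~\cite{source}. An action $a\in\{0,1\}^n$ lists the users who transmit, with $n$ even. For each nonempty set $Z$ of users, let $g_Z$ group the actions by $\sum_{k\in Z}a_k$. There are $2^n-1$ groupings, and some groups are singletons.

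Draw $q$ uniformly from $[0,1]$ and let each user transmit independently with probability $q$. The count in $Z$ is then uniform on $\{0,\dots,|Z|\}$, so $\tau^*\le n+1$. The grouping with $|Z|=n$ gives equality. Hence $K_0^*=\tilde\Theta(SnH^3/\eps^2)$.

Competing with $V_g^*$ is exponentially harder. For $|Z|=n/2$, let $B_Z$ be the set of actions that vanish on $Z$ and have at least $n/4$ ones. It has probability at least $1/2$ in its group, so \eqref{P1} requires $w(B_Z)\ge H^3/(2\eps^2)-1$. Each action lies in $B_Z$ for at most a fraction $2^{-n/4}$ of these sets $Z$. Averaging over $Z$ gives $\Lambda\ge2^{n/4}(H^3/(2\eps^2)-1)$.

\subsection{Groups with a Common Core}
Take $k-1\ge1$ core actions and $n\ge2$ further actions. Grouping $i$ has two groups: the core together with the $i$th further action, and the rest. Put $x=(\phi(1/k)^2/\eps^2-1)_+$. Then
\[
nx\le\Lambda\le nx+4H^3/\eps^2 .
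\]
The lower bound comes from singletons. For the upper bound, spread mass $2H^3/\eps^2$ uniformly over the core, spread the same mass over the further actions, and add $x$ to each further action.

Each further action thus costs about $H^3/(k\eps^2)$ when $k\le H$, about $H^4/(k\eps)^2$ when $H\le k\le H^2/(2\eps)$, and nothing when $k\ge H^2/\eps$. All three regimes of \eqref{eq:E} occur.

\section{Proof of Theorem~\ref{thm:upper}}

Algorithm~\ref{alg:main} makes at most $2SJ\kappa\iota W=O(SW\iota^5)$ queries. One application of $\hat\cT$ takes $O(\log n_*)$ operations per sample, which gives the time bound.

Call $\eps$ a \emph{grid value} if $\eps=H2^{-k}$ with $1\le k\le J$. Taking $B=\cA$ in \eqref{eq:E} shows that
\begin{equation}\label{eq:floor}
\cE_w(\pi)\ge H^{3/2}/\sqrt{1+W}\ge H/W>H2^{-J}.
\end{equation}
If $\cE_w(\pi)>H/2$, then \eqref{eq:main} is trivial. Otherwise some grid value lies in $[\cE_w(\pi),2\cE_w(\pi)]$. It therefore suffices to prove that $V^{\hat\pi}\ge V^\pi-3\eps$ whenever $\eps$ is a grid value and $\cE_w(\pi)\le\eps$.

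\subsection{Rounding onto the Candidates}

\begin{lemma}[Rounding Lemma]\label{lem:round}
With probability at least $1-\delta/2$ over the candidates, the following holds for every grid value $\eps$ for which $\mathcal F=\{\nu:\cE_w(\nu)\le\eps\}$ is nonempty. There is a policy $\tilde\pi$ that, at each state $s$, mixes one candidate $i_j(s)$ from each level $j$ with probabilities $p_j(s)$, and satisfies
\[
\phi(p_j(s))\le2\eps\,2^{j/2},\qquad V^{\tilde\pi}\ge V^\pi-2\eps\quad\text{whenever }\cE_w(\pi)\le\eps .
\]
\end{lemma}

\begin{proof}
The set $\mathcal F$ is compact. Let $\bar V\in[0,H]^S$ be the unique solution of
\[
\bar V(s)=\max_{\nu\in\mathcal F}\sum_a\nu(a)Q(s,a),\qquad Q=R+\gamma\mathbb P\bar V .
\]
Then $\bar V\ge V^\pi$ whenever $\cE_w(\pi)\le\eps$. Note that $Q$ does not depend on the candidates.

Fix $s$ and a maximizer $\nu$. List the actions as $b_1,\dots,b_A$ in nonincreasing order of $Q(s,\cdot)$. For $j<J$, let $t_j$ be the least $t$ with $w(\{b_1,\dots,b_t\})\ge2^j$, and put $t_J=A+1$. The probability that no level-$j$ candidate has rank at most $t_j$ is at most $(1-2^j/W)^{\iota W2^{-j}}\le e^{-\iota}$. By a union bound over $(\eps,s,j)$, we may assume that such a candidate $i_j$ always exists.

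Let $B_0=\{b_t:t<t_1\}$ and $B_j=\{b_t:t_j\le t<t_{j+1}\}$ for $1\le j<J$. These sets partition $\cA$, and $w(B_j)<2^{j+1}$. With $p_j=\nu(B_j)$ we obtain $\phi(p_j)\le\eps\sqrt{1+2^{j+1}}\le2\eps2^{j/2}$.

Replacing an action of $B_j$ by $a_{i_j}$ does not decrease $Q$, unless the action lies in $B'=\{b_t:t<t_0\}$. Since $w(B')<1$, we have $\phi(\nu(B'))\le\sqrt2\eps<H=\phi(1/H)$. The first branch of $\phi$ therefore applies, and $\nu(B')\le2\eps/H^2$. As $0\le Q\le H$, this gives $\cT^{\tilde\pi}\bar V\ge\bar V-2\eps/H$. Iterating yields $V^{\tilde\pi}\ge\bar V-2\eps$.
\end{proof}

From now on we condition on candidates for which Lemma~\ref{lem:round} holds. The concentration events below do not depend on $\eps$. So fix $\eps$ and $\tilde\pi$, and write $\tilde V=V^{\tilde\pi}$. It remains to prove
\begin{equation}\label{eq:goal}
V^{\hat\pi}\ge\tilde V-\eps .
\end{equation}

\subsection{Variance Bounds}
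Let $\tilde P$ and $\tilde r$ be the transition matrix and reward vector of $\tilde\pi$, and let $M=(\mathbf I-\gamma\tilde P)^{-1}$. The matrix $M$ is nonnegative and its rows sum to $H$. With squares taken entrywise, define
\[
\Var(V)=\tilde P(V^2)-(\tilde PV)^2,\qquad\Gamma(V)=\Var(V)/H^2+1/H .
\]

\begin{lemma}\label{lem:pen}
For every $V\in[0,H]^S$, at every state,
\[
\sum_jp_j\pen_{i_j}(V)\le4\zeta\eps\,\Gamma(V),\qquad
\sum_jp_j\sqrt{\iota/n_{i_j}}\le2\zeta\eps H^{-3/2}.
\]
\end{lemma}

\begin{proof}
Write $\sigma_j=\sigma_{i_j}(V)$ and $n_j=n_{i_j}$. If $p_j\le1/H$, Lemma~\ref{lem:round} gives $p_j2^{-j/2}\le2\eps/H^2$. Hence
\[
p_j\pen_{i_j}(V)\le2Hp_j\sqrt{\iota/n_j}\le\frac{4\zeta\eps}{HJ}.
\]
If $p_j>1/H$, it gives $p_j2^{-j}\le4\eps^2/H^3$. Using $2xy\le x^2+y^2$ and $\eps\le H/2$, we get
\[
p_j\sigma_j\sqrt{\frac\iota{n_j}}\le\frac{\zeta\eps}J\cdot\frac{2\sqrt{p_j}\,\sigma_j}{H^{3/2}}
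\le\frac{\zeta\eps}J\Big(\frac{p_j\sigma_j^2}{H^2}+\frac1H\Big),\qquad
\frac{p_jH\iota}{n_j}\le\frac{2\zeta\eps}{HJ}.
\]
Sum over $j$ and use $\sum_jp_j\sigma_j^2\le\Var(V)$ to obtain the first claim. For the second, $\phi(p)\ge H^{3/2}p$ gives $p_j2^{-j/2}\le2\eps H^{-3/2}$ for every $j$.
\end{proof}

The next lemma is a version of the total variance bound of~\cite{azar}.

\begin{lemma}\label{lem:var}
If $V\in[0,H]^S$, $b\ge0$ and $V\ge\cT^{\tilde\pi}V-b$, then $M\Gamma(V)\le4+2Mb/H$.
\end{lemma}

\begin{proof}
Since $(1-\gamma)\tilde PV\le1$ and $\tilde r\ge0$, we have $\tilde PV\le V+b+1$. Put $Y=H-V\in[0,H]^S$. Then $Y-\tilde PY\le b+1$, and so $Y^2-(\tilde PY)^2\le2H(b+1)$. Also $(1-\gamma)\tilde P(Y^2)\le H$. Hence
\[
\Var(V)=\tilde P(Y^2)-(\tilde PY)^2\le-(\mathbf I-\gamma\tilde P)Y^2+3H+2Hb .
\]
Multiplying by $M$ gives $M\Var(V)\le3H^2+2HMb$, which implies the claim.
\end{proof}

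\subsection{Estimation Error}
Each $\Phi_i$ is monotone, commutes with adding constants, and satisfies $\Phi_i(V)\le\max_sV(s)$. Thus $\hat\cT$ is a monotone $\gamma$-contraction of $[0,H]^S$. Let $\hat V$ be its fixed point. The iterates from zero increase, so
\begin{equation}\label{eq:iter}
V^{\rm out}\le\hat\cT V^{\rm out},\qquad\|V^{\rm out}-\hat V\|_\infty\le H/n_* .
\end{equation}

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta/2$, for every candidate $i$ and both $V\in\{\hat V,V^{\rm out}\}$,
\[
P_iV-69\pen_i(V)\le\Phi_i(V)\le P_iV .
\]
\end{lemma}

\begin{proof}
Fix a candidate $i$ at state $s$ and a value of $\eta$, and write $n=n_i$. Let $\Psi(V)$ be the first term inside the braces in \eqref{eq:lcb}.

(Step 1) Let $V\in[0,H]^S$ be independent of the samples of $i$. Put $x=\eta(V(s')-P_iV)\in[-1,1]$, $Y=e^{-x}$ and $v=\eta^2\sigma_i(V)^2$. On $[-1,1]$ we have
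\[
1-x+x^2/3\le e^{-x}\le1-x+x^2,\qquad|e^{-x}-1|\le2|x| .
\]
Therefore $1+v/3\le\E Y\le1+v$, $\Var(Y)\le4v$ and $|Y-\E Y|\le3$. Bernstein's inequality gives
\[
|\bar Y-\E Y|\le\sqrt{8v\iota/n}+2\iota/n\le v/3+8\iota/n .
\]
Since $n\ge16\iota$, it follows that $-16\iota/n\le\log\bar Y\le4v/3+8\iota/n$. Now $\Psi(V)=P_iV-\eta^{-1}\log\bar Y$, so
\begin{equation}\label{eq:fixed}
-\frac43\eta\sigma_i(V)^2-\frac{8\iota}{\eta n}\le\Psi(V)-P_iV\le\frac{16\iota}{\eta n}.
\end{equation}

(Step 2) For $z\in[0,H]$, replace coordinate $s$ of $\hat\cT$ by the constant $z$, and let $V^{s,z}$ be the resulting fixed point. It is independent of the samples at $s$. By contraction, $\|V^{s,z}-V^{s,z'}\|_\infty\le|z-z'|$. By uniqueness, $V^{s,\hat V(s)}=\hat V$. A union bound gives \eqref{eq:fixed} for all $i$, all $\eta$, and all $V^{s,z}$ with $z$ a multiple of $H/n_*$.

By \eqref{eq:iter}, each $V\in\{\hat V,V^{\rm out}\}$ is within $2H/n_*\le2/(\eta n)$ of one of these vectors. The maps $\Psi$, $P_i$ and $\sigma_i$ are $1$-Lipschitz in the supremum norm. Hence
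\[
-3\eta\sigma_i(V)^2-\frac{13\iota}{\eta n}\le\Psi(V)-P_iV\le\frac{20\iota}{\eta n}.
\]
The right inequality gives $\Phi_i(V)\le P_iV$. For the other direction, let $\eta^*=\min\{1/H,\sqrt{\iota/n}/\sigma_i(V)\}$, which is at least $1/(nH)$. Choose an allowed $\eta\in[\eta^*/2,\eta^*]$. Then
\[
P_iV-\Phi_i(V)\le3\eta\sigma_i(V)^2+33\iota/(\eta n)\le69\pen_i(V).\qedhere
\]
\end{proof}

We can now prove \eqref{eq:goal}. By \eqref{eq:iter} and Lemma~\ref{lem:conc}, $V^{\rm out}\le\hat\cT V^{\rm out}\le\cT^{\hat\pi}V^{\rm out}$. Since $n_*\ge2^{J+1}$,
\[
V^{\hat\pi}\ge V^{\rm out}\ge\hat V-H/n_*\ge\hat V-\eps/2 .
\]
Next, average the inequalities $\hat V(s)\ge R(s,a_{i_j})+\gamma\Phi_{i_j}(\hat V)$ with weights $p_j$. Lemmas~\ref{lem:pen} and~\ref{lem:conc}, together with $276\zeta\le1/16$, give
\[
\hat V\ge\cT^{\tilde\pi}\hat V-b,\qquad b=\tfrac{\eps}{16}\Gamma(\hat V).
\]
By Lemma~\ref{lem:var}, $Mb\le\eps/4+Mb/16$, and so $Mb\le\eps/2$. Thus $\hat V\ge\tilde V-Mb\ge\tilde V-\eps/2$. This proves \eqref{eq:goal} and the first part of Theorem~\ref{thm:upper}.

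\subsection{Nearly Linear Running Time}
If $1+W<H^2$, then by \eqref{eq:floor} no policy has $\cE_w(\pi)\le\sqrt H$, and any output will do. So assume $1+W\ge H^2$. We need \eqref{eq:goal} only for grid values $\eps\le2\sqrt H$.

Algorithm~\ref{alg:fast} follows the truncation scheme of~\cite{jin}, with two changes. Candidates with few samples are refreshed rarely. Also, the analysis allows the iterates to exceed the comparator's value by any amount.

\begin{algorithm}[ht]
\caption{Truncated value iteration on the candidates}\label{alg:fast}
\begin{algorithmic}[1]
\State Set $V_0=0$ and let $\hat\pi$ be any deterministic policy. If $1+W<H^2$, output $\hat\pi$.
\State Let $T$ be the power of two in $[2H,4H)$, and let $d_i=\max\{1,T/n_i\}$.
\For{$\alpha=H,H/2,\dots,H2^{-(J-1)}$}
\State For each $i$, compute the mean $\hat m_i$ and sample variance $\hat\sigma_i^2$ of $V_0(s')$ from $n_i$ fresh queries.
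\State Set $y_i=\hat m_i-6(\hat\sigma_i+\alpha)\sqrt{\iota/n_i}-6H\iota/n_i$.
\For{$t=0,\dots,T-1$}
\State Let $V_{t+1}(s)$ be $\max_{i\text{ at }s}[R(s,a_i)+\gamma y_i]$, clipped to $[V_t(s),\min\{H,V_t(s)+\alpha/H\}]$.\label{line:upd}
\State Wherever $V_{t+1}(s)>V_t(s)$, set $\hat\pi(s)$ to the action of a maximizing candidate.
\For{each $i$ such that $d_i$ divides $t+1$}
\State Add to $y_i$ the mean of $(V_{t+1}-V_{t+1-d_i})(s')$ over $n_id_i/T$ fresh queries.
\EndFor
\EndFor
\State Set $V_0=V_T$.
\EndFor
\State \textbf{Output:} $\hat\pi$.
\end{algorithmic}
\end{algorithm}

\paragraph{Cost.}
In each of the $J$ phases, candidate $i$ is queried $2n_i$ times. Within a phase the $y_i$ only increase, so each maximum is maintained in constant time per update. Candidates of one level share their refresh times. The remaining work is $O(STJ)$ per phase, and $T=O(W)$. The total is $\tilde O(SW)$.

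\paragraph{Accuracy of the estimates.}
Fix a phase and a candidate, and write $n=n_i$. Conditionally on the earlier phases, Bernstein's inequality and the sample deviation bound give
\[
|\hat m_i-P_iV_0|\le2\pen_i(V_0),\qquad|\hat\sigma_i-\sigma_i(V_0)|\le2H\sqrt{\iota/n}.
\]
Each of the $n$ later samples adds to $y_i$ a term in $[0,T\alpha/(Hn)]\subseteq[0,4\alpha/n]$. Let $t'$ be the largest multiple of $d_i$ not exceeding $t$. The conditional means of the terms added before step $t$ sum to $P_i(V_{t'}-V_0)$. By Azuma--Hoeffding, the terms themselves sum to within $3\alpha\sqrt{\iota/n}$ of this. Moreover $0\le V_t-V_{t'}\le(d_i-1)\alpha/H\le4\alpha/n$.

Combine these bounds and take a union bound. With probability at least $1-\delta/2$, whenever line~\ref{line:upd} is executed,
\begin{equation}\label{eq:y}
P_iV_t-20\pen_i(V_0)-20\alpha\sqrt{\iota/n_i}\le y_i\le P_iV_t .
\end{equation}
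The iterates never decrease, so the right inequality preserves the invariant $V_t\le\cT^{\hat\pi}V_t$. Hence $V^{\hat\pi}$ dominates the final iterate.

\paragraph{Progress in a phase.}
We claim that if $\alpha\ge2\eps$ and $V_0\ge\tilde V-\alpha$, then $V_T\ge\tilde V-\alpha/2$. The condition on $V_0$ holds for $\alpha=H$. So the claim implies \eqref{eq:goal}, by induction over the phases and monotonicity of the iterates.

Let $X=(V_0-\tilde V)_+$. The vector $\tilde V+X$ lies in $[0,H]^S$ and is within $\alpha$ of $V_0$. Consequently
\[
\pen_i(V_0)\le\pen_i(\tilde V+X)+\alpha\sqrt{\iota/n_i},\qquad
\Gamma(\tilde V+X)\le2\Gamma(\tilde V)+2\tilde PX/H,
\]
where the second inequality uses $X^2\le HX$. By Lemma~\ref{lem:pen}, the error terms in \eqref{eq:y}, averaged with weights $p_j$, are at most
\[
80\zeta\eps\,\Gamma(\tilde V+X)+80\zeta\alpha\eps H^{-3/2}
\le240\zeta\alpha\,\Gamma(\tilde V)+\tilde PX\le b+\tilde PX,
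\qquad b:=\tfrac\alpha{16}\Gamma(\tilde V).
\]
Here we used $\eps\le\alpha/2\le H/2$, $\eps\le2\sqrt H$ and $\Gamma\ge1/H$. The maximum in line~\ref{line:upd} is therefore at least
\begin{equation}\label{eq:step}
\tilde r+\gamma\tilde P(V_t-X)-b .
\end{equation}

Put $F=Mb$. Lemma~\ref{lem:var} gives $M\Gamma(\tilde V)\le4$, so $0\le F\le\alpha/4$. We show by induction that
\[
V_t\ge\tilde V-F-\gamma^t\alpha .
\]
This holds for $t=0$. If it holds for $t$, the same lower bound holds for $V_t-X$, because $V_t-X\ge V_0-X=\tilde V$ wherever $X>0$. Since $F=b+\gamma\tilde PF$, expression \eqref{eq:step} is then at least $\tilde V-F-\gamma^{t+1}\alpha$. The upper clipping limits $H$ and $V_t+\alpha/H$ are also at least this large, which completes the induction. Finally $\gamma^T\le e^{-2}<1/4$, and the claim follows. This finishes the proof of Theorem~\ref{thm:upper}.\qed

\section{Proof of Theorem~\ref{thm:lower}}
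Fix the learner, and put $N=K/(S-2)\le3K/S$ and $c=10^{-5}$. Part (a) is trivial for $\eps>H/2000$. We therefore assume $\eps\le H/2000$ throughout.

\subsection{Reference MDPs and Their Perturbations}
There are two absorbing states, with rewards $1$ and $0$. The other $S-2$ states have reward $1/2$ under every action. For $U\subseteq\cA$ and $u\in(0,1]$, the \emph{reference MDP} $\cM(U,u)$ behaves as follows at these $S-2$ states. An action in $U$ moves to each absorbing state with probability $u/2$, and otherwise stays. An action outside $U$ always stays.

Let $\E_0$ denote expectation when the learner runs on $\cM(U,u)$. Among the $S-2$ states, let $s_0$ be one with the fewest expected queries. It depends only on $(U,u)$. Define
\[
m_{U,u}(a)=\E_0[\text{number of queries to }(s_0,a)]+N\,\E_0[\hat\pi(a|s_0)],
\qquad\text{so that }|m_{U,u}|\le2N .
\]

For $B\subseteq U$ and $0<\xi\le1/2$, the MDP $\cM(U,u,B,\xi)$ differs only at the pairs $(s_0,a)$ with $a\in B$. There the rewarding absorbing state has probability $u(1+\xi)/2$, and the other has probability $u(1-\xi)/2$. By the Bellman equation, a policy that plays the distribution $q$ at $s_0$ has value $H/2+x(q)$ there, where
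\begin{equation}\label{eq:x}
x(q)=\frac{\gamma H^2u\xi\,q(B)}{2\,(1+\gamma Hu\,q(U))}.
\end{equation}

At a changed pair, the divergence from the reference transition to the perturbed one is $-\frac u2\log(1-\xi^2)\le u\xi^2$. Let $n(B)$ be the expected number of queries to $\{s_0\}\times B$ under $\E_0$. By the chain rule for divergence and Pinsker's inequality, the probability of any event concerning the learner differs between the two MDPs by at most
\begin{equation}\label{eq:tv}
\sqrt{u\xi^2\,n(B)/2}.
\end{equation}

\begin{lemma}\label{lem:N}
If the learner is $\eps$-accurate on some grouping $g$, then $N\ge H^3/(4608\eps^2)\ge H$.
\end{lemma}

\begin{proof}
Take $U=\cA$, $u=1/H$, $\xi=24\eps/H$, and let $B$ be a group of $g$. The perturbed MDP has $\eapp(g)=0$. By \eqref{eq:x} and $\gamma\ge1/2$, $x(q)$ equals $q(B)$ times a constant that is at least $H\xi/6=4\eps$. Success therefore requires $\hat\pi(B|s_0)\ge3/4$.

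For two different groups these events are disjoint. So one of them has probability at most $1/2$ in the reference MDP, and at least $3/4$ in its own perturbation. Since $n(B)\le N$, \eqref{eq:tv} gives $N\xi^2/H\ge1/8$.
\end{proof}

If $N<H$, Lemma~\ref{lem:N} shows that the theorem holds with $w=0$. From now on assume $N\ge H$.

\begin{lemma}[Testing Lemma]\label{lem:test}
Suppose the learner is $\eps$-competitive with $g$, and let $\nu=\nu_{g,h}$. Let $B\subseteq U$ and $p=\nu(B)$. If $u\,\nu(U)\le2/H$ and $H^2up\ge48\eps$, then
\[
m_{U,u}(B)\ge c\,H^4up^2/\eps^2 .
\]
When $U=\cA$, $u=1/H$ and $B=\cA_h$, it is enough that the learner is $\eps$-accurate on $g$.
\end{lemma}

\begin{proof}
Let $\xi=24\eps/(H^2up)\le1/2$. By \eqref{eq:x}, $x(\nu)\ge\gamma H^2u\xi p/6\ge2\eps$. Under either hypothesis, with probability at least $3/4$ in the perturbed MDP,
\[
x(\hat\pi(\cdot|s_0))\ge x(\nu)-\eps\ge x(\nu)/2 .
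\]
Since $x(q)\le\gamma H^2u\xi q(B)/2$ for every $q$, this event implies $\hat\pi(B|s_0)\ge p/6$.

If $n(B)\ge1/(50u\xi^2)=H^4up^2/(28800\eps^2)$, we are done. Otherwise \eqref{eq:tv} is at most $1/10$, so $\E_0[\hat\pi(B|s_0)]\ge0.65\,p/6\ge p/10$. By Lemma~\ref{lem:N} and $Hup\le2$,
\[
m_{U,u}(B)\ge\frac{Np}{10}\ge\frac{H^3p}{46080\,\eps^2}\ge\frac{H^4up^2}{92160\,\eps^2}.\qedhere
\]
\end{proof}

\subsection{Construction of the Allocation}
Let $\ell=\lfloor\log_2H\rfloor$, and let $L$ be the least positive integer with $2^L\ge2NH(\ell+1)L$. Both $\ell$ and $L$ are $O(\log N)$. Start from $w_0=0$. For $j=0,\dots,\ell$, put $u_j=2^j/H$ and $\rho_j(a)=w_j(a)/\mu(a)$, and form a random set $U$ in three steps.
\begin{enumerate}
\item Draw $r$ uniformly from $\{0,\dots,L-1\}$.
\item Partition $\cA$ into the \emph{bands} $\{a:2^{r+kL}\le\rho_j(a)<2^{r+(k+1)L}\}$ for $k\in\mathbb Z$, and the band $\{a:\rho_j(a)=0\}$.
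\item Put each band into $U$ independently with probability $1/2$.
\end{enumerate}
Then set
\[
w_{j+1}=w_j+L\,\E_U[m_{U,u_j}].
\]
For every $j\le\ell+1$ we have
\begin{equation}\label{eq:mass}
|w_j|\le2N(\ell+1)L\le2^L/H .
\end{equation}
The final allocation is $w=w_{\ell+1}+m_{\cA,1/H}$. It has mass $O(N\log^2N)$, and its construction refers to no grouping or tolerance. Part (b) follows from the last sentence of Lemma~\ref{lem:test}, with $p=1$.

\subsection{Proof of Part (a)}
Suppose the learner is $\eps$-competitive with $g$. Fix a group $G=\cA_h$, and let $\nu=\nu_{g,h}$. Choose
\[
\lambda\in\Big(\frac{cH^3}{64\eps^2},\ \frac{cH^3}{32\eps^2}\Big]
\]
such that $\theta=\lambda/\mu(G)$ is an integer power of two. Our bounds on $\eps$ and $H$ give $\lambda\ge1$. The neglected part of $G$ after $j$ rounds is
\[
D_j=\{a\in G:\rho_j(a)<\theta\}=\{a\in G:w_j(a)<\lambda\nu(a)\}.
\]
These sets decrease with $j$.

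\begin{lemma}\label{lem:boost}
Let $j\le\ell$ and suppose $\nu(D_j)\le2^{-j}$. If $B\subseteq D_j$ and $p=\nu(B)$ satisfy $H^2u_jp\ge96\eps$, then
\[
w_{j+1}(B)\ge c\,H^4u_jp^2/(16\eps^2).
\]
\end{lemma}

\begin{proof}
With probability $1/L$ we have $r\equiv\log_2\theta\pmod L$. Condition on this event. Then $\{\theta\le\rho_j<2^L\theta\}$ is a band, and it is left out of $U$ with probability $1/2$. The set $B$ lies in lower bands. Reversing the choices for those bands exchanges $B\cap U$ with $B\setminus U$. So, independently, $\nu(B\cap U)\ge p/2$ with probability at least $1/2$. All three events hold together with probability at least $1/(4L)$.

Suppose they hold. An action $a\in G$ with $\rho_j(a)\ge2^L\theta$ has $w_j(a)\ge2^L\lambda\nu(a)$. Hence, by \eqref{eq:mass},
\[
\nu(U)\le\nu(D_j)+\frac{|w_j|}{2^L\lambda}\le2^{-j}+\frac1H,
\]
and so $u_j\nu(U)\le2/H$. Lemma~\ref{lem:test} applies to $B\cap U$ and gives $m_{U,u_j}(B)\ge cH^4u_jp^2/(4\eps^2)$. Take the expectation over $U$ and multiply by $L$.
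\end{proof}

We claim that $\nu(D_j)\le2^{-j}$ for all $j\le\ell$. This is clear for $j=0$. Suppose it holds for some $j<\ell$, but $p=\nu(D_{j+1})>2^{-j-1}$. Then $u_jp>1/(2H)$, so $H^2u_jp\ge96\eps$. Lemma~\ref{lem:boost} with $B=D_{j+1}$ yields
\[
w_{j+1}(D_{j+1})\ge cH^3p/(32\eps^2)\ge\lambda p .
\]
This contradicts the definition of $D_{j+1}$, and the claim follows.

In computing $\cE_w(\nu)$ it suffices to consider sets $B\subseteq G$. Let $p=\nu(B)$. One of the following cases applies.
\begin{itemize}
\item If $H^2p<384\eps$, then $\phi(p)<384\eps$.
\item If $\nu(B\setminus D_\ell)\ge p/2$, then $w(B)\ge\lambda p/2\ge cH^3p/(128\eps^2)$.
\item Otherwise $\nu(B\cap D_\ell)\ge p/2$ and $H^2p\ge384\eps$. Since $u_\ell>1/2$, Lemma~\ref{lem:boost} applies to $B\cap D_\ell$ with $j=\ell$. It gives $w(B)\ge cH^4p^2/(128\eps^2)$.
\end{itemize}
In the last two cases $w(B)\ge c\,\phi(p)^2/(128\eps^2)$. Thus $\cE_w(\nu)\le\max\{384,\sqrt{128/c}\}\,\eps\le3600\eps$. The group was arbitrary, so the proof of Theorem~\ref{thm:lower} is complete.\qed

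\section{Proofs of Corollary~\ref{cor:oracle} and Theorem~\ref{thm:lp}}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
Fix $g$ with $\lambda=\min_hw(\cA_h)>0$. At each state, let $\pi$ play $w$ normalized on a group that contains an optimal action. Two actions in one group have rewards within $\beta_R$, and transition laws within $\beta_P$ in total variation. Hence $\cT^\pi V^*\ge V^*-\beta_R-\gamma\beta_PH$, which gives $V^\pi\ge V^*-\eapp(g)/2$. By \eqref{eq:dom}, $\cE_w(\pi)\le\sqrt{H^3/\lambda}$. Now apply \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
The constraints of \eqref{P1} say exactly that $\cE_w(g)\le\eps_g$ for all $g\in\cD$. For the upper bounds, take $\delta=1/4$. Apply Theorem~\ref{thm:upper} to an optimizer for $\Lambda(\beps/6)$, and Corollary~\ref{cor:oracle} to $36$ times an optimizer for $\Lambda_0(\beps)$. In both cases the comparator for $g$ has coverage error at most $\eps_g/6$. So Algorithm~\ref{alg:fast} can be used when all $\eps_g\le\sqrt H$.

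For the lower bounds, let $w$ be the allocation that Theorem~\ref{thm:lower} assigns to a learner meeting the goal. For the first goal, $3600\eps_g<H$, so $w$ is feasible for $\Lambda(3600\beps)$. For the second, the learner is $\eps_g$-accurate on each $g\in\cD$, so $10^5w$ is feasible for $\Lambda_0(\beps)$. The bound on $|w|$ gives both claims. They apply to running time as well, because each query takes one step.
\end{proof}

\section{Proof of Proposition~\ref{prop:select}}
Let $B$ be a uniformly random half of $\cA$. Make every state absorbing, with reward $\mathbf 1\{a\in B\}$. The grouping $\{B,\cA\setminus B\}$ has zero approximation error. We have $V^*=H$ and $V^{\hat\pi}(s)=H\hat\pi(B|s)$.

Suppose $K\le A/40$, and fix a state $s$. Every permitted output satisfies $\hat\pi(a|s)\le2/A$, so the queried actions carry probability at most $2K/A$. Given the learner's observations and randomness, each unqueried action lies in $B$ with probability at most $(A/2)/(A-K)$. Hence
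\[
\E[\hat\pi(B|s)]\le\frac1{20}+\frac{20}{39}<0.57 .
\]
By Markov's inequality, $\hat\pi(B|s)\ge7/8$ has probability less than $3/4$. So there is a set $B$ for which the learner is not $H/8$-accurate on $\{B,\cA\setminus B\}$.\qed

\end{document}
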